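# OPENNESS UNDER FIRST-ORDER APPROXIMATIONS: METRIC REGULARITY OF A LIPSCHITZ SYSTEM SUFFICES FOR TWO EQUATIONS BUT NOT FOR THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surjective linear mapping between finite-dimensional spaces remains open at the origin after any continuous perturbation of order $o(\|x\|)$. We determine when this principle extends to metrically regular, Lipschitz continuous mappings from $\mathbb R^n$ to $\mathbb R^m$. It does for $m\le2$, with a positive perturbation radius. For all $n\ge m\ge3$ it fails, even for a globally metrically regular mapping and a differentiable perturbation vanishing to infinite order. In the square case the example is also strongly subregular. In all dimensions, the right-hand sides that become unsolvable under such a perturbation have density zero.

**Key Words.** Metric regularity, openness at a point, calm perturbations, perturbation radius, Lipschitz quotients, topological degree.

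**AMS Subject Classification.** 49J53, 49K40, 46B80, 57M12.

## 1 Introduction

A system of equations is usually analyzed by verifying a regularity property for an approximation and then transferring the conclusion back. Dontchev and Rockafellar [8] identified the kind of approximation that each property tolerates. Metric regularity, which yields existence of solutions, survives perturbations with small Lipschitz modulus. Strong subregularity, which yields error estimates but no existence, survives the much larger class of perturbations with small calmness modulus. For the associated radius theorems and their later development, see [7], [8], [6], [11].

Openness at a point, the assertion that solutions exist nearby, is not stable in either sense. This is shown in [8] by a planar example of Sussmann. That example is not metrically regular, and so a basic question remains. *If $f$ is metrically regular and Lipschitz continuous, must $f+G$ be open at $\bar x$ whenever $G$ is continuous and $G(x)=o(\|x-\bar x\|)$?*

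For linear $f$ the answer is yes. This is the open mapping theorem behind multiplier rules for merely differentiable data; see Halkin [12] and Cibulka, Fabian and Kruger [3]. It rests on Brouwer's theorem, and a recent extension [17] uses topological assumptions on the solution sets. The answer is also yes for square systems whose solutions are all isolated, because a discrete open mapping has nonzero local degree [19]. By Fusek's theorem [10], this covers directionally differentiable square systems. Robustness of solutions under continuous perturbations is a topological matter [9], so the question is whether the estimate defining metric regularity always carries a topological guarantee with it.

We show that it does for one or two equations in any finite number of unknowns, and that it need not for three or more. In the latter case the calm perturbation radius of openness can be zero although the Lipschitz radius of metric regularity is positive. Adding strong subregularity does not help.

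Globally metrically regular Lipschitz mappings are the *Lipschitz quotients* of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [2]. They asked whether such mappings obey a related topological principle, that of Gorelik. Csörnyei [4] constructed a Lipschitz quotient from $\mathbb R^3$ to $\mathbb R^2$ vanishing on a plane. In equal dimensions, discreteness was proved for the plane in [2] and has been recorded as open from dimension three on [5], [14]. Any square counterexample to our question must fail to be discrete, and this accounts for the length of the construction.

Several ideas in the construction come from earlier work. Wilson [21] and Walsh [20] discovered the flexibility of open mappings in dimension three, without linear estimates. The replacement of a negatively oriented cell by its complement goes back to Alexander [1]. Self-similar constructions with branched coverings between successive generations were used by Heinonen and Rickman [13].

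Section 2 states the main theorem, and Section 3 proves its positive parts. Section 4 shows how to confine the folds of a piecewise linear mapping to copies of one standard block. Section 5 fills that block with a metrically regular mapping, and Section 6 gives the counterexample.

## 2 Background in Metric Regularity and Openness

The closed ball of radius $r$ around $x$ is $\mathbb B_r(x)$, and $\mathbb B$ is the closed unit ball. A mapping $f:\mathbb R^n\to\mathbb R^m$ is *metrically regular at $\bar x$* with constant $\kappa$ if
$$d(x,f^{-1}(y))\le\kappa\|y-f(x)\| \tag{2.1}$$
for all $(x,y)$ near $(\bar x,f(\bar x))$. It is *globally* metrically regular if (2.1) holds for all $(x,y)$. It is *strongly subregular at $\bar x$* if $\|x-\bar x\|\le\kappa\|f(x)-f(\bar x)\|$ for some $\kappa$ and all $x$ near $\bar x$. For a perturbation $G$ with $G(\bar x)=0$ we write
$$\operatorname{clm}G(\bar x)=\limsup_{x\to\bar x}\|G(x)\|/\|x-\bar x\| .$$

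**Definition 2.1** (openness at a point). *A mapping $f$ is open at $\bar x$ if it takes every neighborhood of $\bar x$ onto a neighborhood of $f(\bar x)$. It is open there at a linear rate if, for some $\kappa$ and all small $r>0$,*
$$\mathbb B_r(f(\bar x))\subset f(\mathbb B_{\kappa r}(\bar x)). \tag{2.2}$$
*If (2.2) holds for a sequence of radii tending to $0$, we say that $f$ covers at $\bar x$ with constant $\kappa$.*

From now on $\bar x=0$ and $f(0)=G(0)=0$.

**Theorem 2.2** (openness under first-order approximations). *Let $n\ge m\ge1$. In* (a) *and* (b)*, let $f:\mathbb R^n\to\mathbb R^m$ be Lipschitz continuous around $0$ with constant $L$ and metrically regular at $0$ with constant $\kappa$, in the Euclidean norms, and let $G$ be continuous around $0$.*

(a) *If $m\le2$, there is $\rho>0$, depending only on $n$, $L$ and $\kappa$, such that $f+G$ is open at $0$ at a linear rate whenever $\operatorname{clm}G(0)<\rho$.*

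(b) *For every $m$, if $\operatorname{clm}G(0)=0$, then*
$$\lim_{r\searrow0}\frac{\operatorname{vol}\big(r\mathbb B\setminus(f+G)((\kappa+1)r\mathbb B)\big)}{\operatorname{vol}(r\mathbb B)}=0 .$$

(c) *If $m\ge3$, there exist a Lipschitz continuous, globally metrically regular $f:\mathbb R^n\to\mathbb R^m$ and an everywhere differentiable $G$, with $G(x)=o(\|x\|^p)$ for every $p$, such that the range of $f+G$ is not a neighborhood of $0$. When $n=m$, this $f$ is strongly subregular at $0$.*

Two standard facts will be needed.

**Lemma 2.3** (pointwise criterion). *A continuous $f:\mathbb R^n\to\mathbb R^m$ that covers at every point with the same constant $\kappa$ is globally metrically regular.*

**Proof.** Given $x$, $y$ and $\kappa'>\kappa$, let $x'$ minimize $\|f(\cdot)-y\|+\|\cdot-x\|/\kappa'$. If $f(x')\ne y$, covering at $x'$ lets us lower the first term by some $r>0$ while raising the second by at most $\kappa r/\kappa'$. Hence $f(x')=y$, and $\|x'-x\|\le\kappa'\|f(x)-y\|$. □

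**Lemma 2.4** (path lifting; cf. [2]). *Let $f$ be continuous and metrically regular at $0$ with constant $\kappa$. For $x$ near $0$, every sufficiently short path starting at $f(x)$ is the image of a path starting at $x$ that is at most $\kappa$ times as long.*

**Proof.** Subdivide the path, choose successive preimages by (2.1), interpolate linearly, and apply the Arzelà–Ascoli theorem as the mesh tends to zero. □

## 3 What Metric Regularity Guarantees

**Proof of Theorem 2.2(a).** Let $y\ne0$ be small and put $r=\|y\|$. Suppose first that $m=1$. Choose $x$ with $f(x)=2y$ and $\|x\|\le2\kappa r$. If $\operatorname{clm}G(0)<1/(2\kappa)$, then $|G(x)|<r$, so $f+G$ takes the value $y$ between $0$ and $x$.

Now let $m=2$. Choose $J$ so that any $J+1$ points of the unit ball of $\mathbb R^n$ include two at distance at most $1/(8\kappa L)$. The circle of radius $r$ around $y$ passes through $0$. Starting from the origin, lift $J$ consecutive turns of it, and let $x_j$ be the point reached after $j$ turns, $0\le j\le J$. From each $x_j$, lift the segment from $0$ to $-Jy$, ending at a point $z_j$. All these paths lie in $8\kappa Jr\mathbb B$.

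There are $i<j$ with $\|z_i-z_j\|\le Jr/L$. The image of $[z_i,z_j]$ lies in $\mathbb B_{Jr}(-Jy)$, a convex set at distance $r$ from $y$. Form the loop that runs along the lifts from $z_i$ through $x_i$ and $x_j$ to $z_j$, and returns along this segment. On this loop $\|f-y\|\ge r$, and $f-y$ has winding number $j-i\ne0$.

If $\operatorname{clm}G(0)<\rho:=1/(8\kappa J)$, then $\|G\|<r$ on $8\kappa Jr\mathbb B$ for small $r$. Thus $f+G-y$ has the same winding number, and it must vanish in that ball. □

**Proof of Theorem 2.2(b).** Let $\mathcal F$ be the set of mappings $h:\mathbb R^n\to\mathbb R^m$ with $h(0)=0$ that are globally Lipschitz continuous and metrically regular with constants $L$ and $\kappa$. This set is compact under locally uniform convergence. Call $y$ a *stable value* of $h$ on a ball if every continuous mapping sufficiently close to $h$, uniformly on that ball, takes the value $y$ there.

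For $h\in\mathcal F$, choose a point of differentiability $x\in\operatorname{int}\mathbb B$ with $\|h(x)\|<1/2$. By (2.1), $Dh(x)$ is surjective. Brouwer's theorem gives $c\in(0,1/2)$ such that every continuous mapping within $2c$ of $h$ on $\mathbb B$ takes all values in $\mathbb B_c(h(x))$ there. These values are then stable for all mappings within $c$ of $h$. By compactness, there is a single $c>0$ such that, for each $h\in\mathcal F$, some ball of radius $c$ in $\mathbb B$ consists of stable values of $h$ on $\mathbb B$.

Given $y_0\in\mathbb B$, choose $x_0\in\kappa\mathbb B$ with $h(x_0)=y_0$, and apply this conclusion to $(h(x_0+t\,\cdot)-y_0)/t$ for $0<t\le1$. Each ball $\mathbb B_t(y_0)$ then contains an open ball of radius $ct$ of stable values of $h$ on $(\kappa+1)\mathbb B$. By the Lebesgue density theorem, these open balls cover almost all of $\mathbb B$.

Every sequence $r_j\searrow0$ has a subsequence along which $(f+G)(r_j\,\cdot)/r_j$ converges locally uniformly to some $h\in\mathcal F$. Almost every point of $\mathbb B$ is therefore eventually a value of these mappings on $(\kappa+1)\mathbb B$. Dominated convergence finishes the proof. □

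## 4 Blocks and Their Assembly

From here on we work in dimension three with the maximum norm, so that $\mathbb B=[-1,1]^3$. Manifolds are oriented, and PL means piecewise linear. We use general position, regular neighborhoods, and the following facts from [18].

- The closed complement of a PL ball in the PL 3-sphere is a PL ball. So is the union of two PL balls glued along a boundary disc.
- A PL homeomorphism between the boundaries of two PL balls extends to the balls.
- (Disc theorem.) Two orientation-preserving PL embeddings of a finite disjoint union of balls in the interior of a connected 3-manifold differ by a PL homeomorphism with compact support in that interior.

A PL mapping $g$ from a 3-manifold to $\mathbb R^3$ is *nondegenerate* if it is affine and injective on each tetrahedron of a locally finite triangulation. A point is *positive*, or *negative*, if $g$ preserves, or reverses, the orientation of all tetrahedra containing it. At an interior point of either kind the local degree is nonzero. Hence $g$ covers there, with a constant bounded in terms of the inverses of its linear parts. The remaining points are *fold points*.

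A *replacement over a set $E$* changes a mapping only in the interior of a PL ball. It is required that the old image of the ball be contained in the new image, and the new image in $E$.

**Finite type.** The open manifolds below are tiled by cubes $Q$ with dyadic side lengths $\ell(Q)$. Each cube meets boundedly many others, all of comparable size. We attach boundedly many PL objects, such as sets, paths and mappings, to each cube, all located within a bounded number of cubes of it. The collection has *finite type* if only finitely many configurations occur around the cubes, after translating source and target and dividing both by $\ell(Q)$. A nondegenerate mapping of finite type has finitely many linear parts.

Suppose a choice must be made at each cube, subject only to the data and earlier choices within a bounded number of cubes, and that a choice is always possible. Color the cubes with finitely many colors so that cubes of one color are too far apart to interact. Treat one color at a time, and repeat the same choice whenever the same configuration recurs. This preserves finite type. All local choices below are made in this way. Finitely many exceptional objects do not affect finite type.

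**The block.** Fix integers $k\ge100$ and $q\ge1$, and put
$$B_0=k\mathbb B,\qquad B=(k+1)\mathbb B,\qquad \hat B=(k+4)\mathbb B .$$
Let $S$ be the 3-sphere obtained by gluing two copies $B^+$ and $B^-$ of $B$ along their boundaries. Orient it so that the projection $\pi:S\to B$ is positive on $\operatorname{int}B^+$. A *cap* is a copy of the ball $S\setminus\operatorname{int}B_0^+$, equipped with $\pi$.

The *heads* are the boxes
$$H=[k,k+2]\times(a+[-4,4]^2),\qquad a\in\mathbb Z^2\cap[-k,k]^2,$$
together with the analogous boxes on the other five faces of $B_0$. Each is equipped with its inclusion in $\mathbb R^3$. Let $A$ be their number. Write $H'$ and $H''$ for the boxes concentric with $H$ and scaled by $1/2$ and $1/4$. The boxes $H''$ cover $\partial B$.

Take $q+1$ caps $X_0,\dots,X_q$ and disjoint copies $X_{q+1},\dots,X_{q+A}$ of the heads. We call these the *parts*. Choose pairwise disjoint segments $F_1,\dots,F_{q+A}$ in the interiors of the faces of $B_0$, parallel to the axes, of length at most $1$ and with dyadic endpoints. For a head, choose $F_j$ on its own face, within $a+(-1,1)^2$. The *slit* $D_j$ is the rectangle swept out by moving its *foot* $F_j$ perpendicularly from $\partial B_0$ to $\partial B$. It has a copy in $X_0$ and a copy in $X_j$, taken in the positive sheet in the case of a cap.

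**Definition 4.1** (block). *The block $V$ is obtained by cutting $X_0$ and $X_j$ along $D_j$ and regluing the sides crosswise, for every $j\ge1$. The mappings of the parts induce $\varphi:V\to\mathbb R^3$. We put $W=\varphi(V)$.*

Cutting a part along a slit leaves a ball, in whose boundary the two sides of the slit form a disc. Thus $V$ is a PL ball. The mapping $\varphi$ is nondegenerate. All its points are positive except those in the $q+1$ copies of $B^-$, which lie in $\operatorname{int}V$. Moreover,
$$B\cup(\partial B+\tfrac12\mathbb B)\subset W\subset\hat B. \tag{4.1}$$

We next show how to gather all negative tetrahedra of a mapping into copies of $(V,\varphi)$. Let $O$ be a tiled open manifold as above, carrying the following data.

- A nondegenerate PL mapping $\psi:O\to\mathbb R^3$.
- A family of *cells*. These are PL balls with disjoint interiors on which $\psi$ is an orientation-reversing embedding, and whose union contains all negative tetrahedra.
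- A family of *sites* $s$. Each has an orientation-preserving PL homeomorphism $\Phi_s$ of $\mathbb R^3$, a *patch* $P_s=\Phi_s(\operatorname{int}B_0)$, and a *home cell* $\sigma_s$ with $\psi(\sigma_s)\subset P_s$. Sites may share a home cell.

A cell is *accessible* from $s$ if it is joined to $\sigma_s$ by a path such that $\psi$ maps the path, and every cell meeting it, into $P_s$.

**Proposition 4.2** (assembly). *Suppose assignments have been made so that:*

(A1) *each cell is assigned to a site from which it is accessible;*

(A2) *each pair $(s,H)$ of a site and a head is assigned to a site $t$ such that $\Phi_s(H)\subset P_t$, the set $P_s\cap P_t$ is connected, and $\sigma_t$ is accessible from $s$;*

(A3) *each site receives fewer than $q$ cells and pairs in total.*

*Suppose these data, including the paths, have finite type. Then there exist a nondegenerate $g:O\to\mathbb R^3$ and orientation-preserving PL embeddings $e_s:V\to O$ with disjoint images, all of finite type, such that:*

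(a) *$g\circ e_s=\Phi_s\circ\varphi$, and $e_s(\operatorname{int}V)$ meets $\operatorname{int}\sigma_s$;*

(b) *every point outside $\bigcup_s e_s(\operatorname{int}V)$ is positive for $g$;*

(c) *$g$ arises from $\psi$ by two rounds of replacements over sets $\Phi_s(\hat B)$, the balls in each round being locally finite with disjoint interiors.*

**Proof.** *Subdivision.* Cut the home cells into smaller PL balls and give each resulting piece an owner, as follows. One piece of each cell keeps the assignment in (A1); an uncut cell counts as one piece. For each pair $(s,H)$ assigned to $t$, a further piece of $\sigma_t$ is owned by $t$ and is said to *host* $(s,H)$. Additional pieces of $\sigma_t$ bring the number owned by $t$ to exactly $q$. By (A3), there is at least one such additional piece.

Every piece owned by $s$, or hosting a pair $(s,H)$, is accessible from $s$. Reroute the access paths along the boundaries of the pieces that they cross. We obtain a path-connected set that avoids the interiors of all pieces, is mapped into $P_s$, and contains the boundaries of all these accessible pieces.

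*First round.* Let $\tau$ be a piece owned by $t$, and regard $K=\Phi_t^{-1}\psi(\tau)$ as a ball in $\operatorname{int}B_0^+$. Extend $\Phi_t^{-1}\psi|_{\partial\tau}$ to a PL homeomorphism $\iota:\tau\to S\setminus\operatorname{int}K$. Since $\psi$ reverses orientation on $\tau$, the mapping $\iota$ preserves it. Replace $\psi$ on $\tau$ by $\Phi_t\pi\iota$.

The piece now contains a cap for $t$. If it hosts $(s,H)$, then $\psi(\tau)\subset P_s$, and so $\Phi_s(H)\subset P_t\setminus\psi(\tau)$. The piece therefore also contains a positively oriented copy of this head, disjoint from the cap.

Call the new mapping $g_1$. Each site now has copies of $X_1,\dots,X_{q+A}$ on which $\Phi_s^{-1}g_1$ is the prescribed mapping. All these copies are disjoint, and all points outside them are positive.

*Connecting the feet.* We claim that the midpoints of the feet belonging to $s$ can be joined through positive points that lie outside all parts and are mapped into $P_s$. It suffices to reach each foot from the boundary of the piece $\tau$ containing it. For a cap, use its positive sheet over $P_s$, with $\psi(\tau)$ and the possible hosted head removed. For a head in a piece owned by $t$, use the positive sheet over $(P_s\cap P_t)\setminus\psi(\tau)$. Both sets are connected, because finitely many disjoint PL balls in a connected open set do not separate it. This proves the claim.

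Choose a polygonal tree joining these midpoints through such points. By general position, we may arrange that the trees of different sites are disjoint, that $g_1$ is a local embedding along them, and that it is injective on each. Then $g_1$ embeds a neighborhood of each tree together with its feet.

Thicken the tree to a ribbon disc that meets the parts exactly in the feet and is otherwise mapped into $P_s$. The union of this ribbon with the slits is a disc $D_s$, which $\Phi_s^{-1}g_1$ embeds in $B$. Its image meets $B\setminus\operatorname{int}B_0$ exactly in $\bigcup_jD_j$. Take the ribbons thin enough that the discs $D_s$ are disjoint.

*Second round.* Take a new copy of $S$, equipped with $\Phi_s\pi$. Cut $O$ along $D_s$, cut $S$ along the image of $D_s$ in $B^+$, and reglue crosswise. The cap of the new sphere serves as $X_0$, and it joins the parts of $s$ into a copy of $V$.

A sphere cut along a disc is a ball. A thin regular neighborhood of $D_s$ has therefore been replaced by a ball with the same boundary. Identify the two balls by extending the identity on the boundary. This is a replacement over $\Phi_s(\hat B)$. Choose the neighborhoods disjoint from one another, from the parts of other sites, and from some open subset of each cap of $s$. Then (a) and (c) hold. All negative tetrahedra lie in copies of $B^-$ inside the blocks, which gives (b). □

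## 5 Metrically Regular Filling of a Block

The mapping $\varphi$ fails to be open along its folds, but the images of the folds lie well inside the heads. We use this to gather the folds into smaller blocks, and then repeat.

**Theorem 5.1** (filling). *For each $k\ge100$ and all sufficiently large $q$, there is a Lipschitz continuous $u:V\to\mathbb R^3$ such that $u=\varphi$ near $\partial V$, $u(V)=W$, and $u$ covers at every interior point of $V$ with a single constant.*

**Proof.** The block is tiled by small cubes that $\varphi$ maps isometrically onto dyadic cubes. Give it the resulting length metric $d$. A segment starting at $\varphi(z)$ can be lifted from $z$, cube by cube, until either the lift reaches $\partial V$ or the segment leaves $B$ at a point of a cap.

Let $N$ bound the number of dyadic cubes with side in $[\ell/4,4\ell]$ that lie within distance $4k\ell$ of a dyadic cube of side $\ell$. Put $\mu=4NA$, and assume that
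$$q>1+2\mu NA,\qquad q>\tfrac12(q+1)+NA^2+2. \tag{5.1}$$

*Step 1: making room.* Let $Y$ consist of the points over $\partial B$ that lie in a cap or in the half box $H'$ of a head. This is a compact two-dimensional polyhedron in $\operatorname{int}V$. We claim that there is an orientation-preserving PL homeomorphism $h:V\to I=[0,1]^3$ whose Jacobian is at least $4\mu$ near $Y$.

Start with any orientation-preserving PL homeomorphism $h_0:V\to I$. Cover $h_0(Y)$ by finitely many planes $\{\lambda_i=0\}$. Choose $e$ transverse to them all, and normalize so that $\lambda_i(x+te)=\lambda_i(x)+t$. For $\Lambda,\tau>0$, the mapping
$$x\mapsto x+\Lambda\sum_i\max\{-\tau,\min\{\tau,\lambda_i(x)\}\}\,e$$
is a PL homeomorphism with Jacobian at least $\Lambda$ near the planes. For small $\tau$, it maps a fixed smaller cube, containing $h_0(Y)$ in its interior, into $\operatorname{int}I$. The disc theorem extends this restriction to a homeomorphism of $I$. Taking $\Lambda$ large proves the claim.

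For small dyadic $\delta>0$, let $O$ consist of the points $z$ with
$$\big|\,\|\varphi(z)\|-(k+1)\big|<\delta$$
that lie in a cap or in the interior of the half box of a head. This set is open and contains all fold points. Choose $\delta$ so small that $\operatorname{cl}O\subset\operatorname{int}V$, the Jacobian bound holds on $O$, and $\delta$ is much smaller than the mesh of a dyadic grid containing the slits.

Within $O$, the slit of a head lies in its quarter box. Consequently,
$$d(z,\partial O)=\delta\quad\text{if $\varphi(z)\in\partial B$ and $z$ lies in a cap or a quarter box.} \tag{5.2}$$

Tile $O$ by the maximal dyadic cubes whose side does not exceed their distance from $\partial O$, and call them *rooms*. Divide each room into $M^3$ equal cubes $Q$, where $M$ is a large power of two. Then
$$d(z,\partial O)/(4M)<\ell(Q)\le d(z,\partial O)/M\qquad(z\in Q). \tag{5.3}$$

For large $M$, the interior of the image under $h$ of each room contains $\mu M^3$ disjoint translates of $\ell I$, where $\ell$ is the side of the small cubes in that room. Indeed, $h$ has finitely many affine pieces. For some fixed $M_1$, it is therefore affine on at least half of the $M_1^3$ equal subcubes of any room. Their images are parallelepipeds of finitely many shapes, each of volume at least $4\mu(M/M_1)^3\ell^3$. When $M/M_1$ is large, at least half of each can be packed with such translates. We also require $M\ge100k$.

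*Step 2: paths.* Let $z_Q$ be the center of $Q$, and put $c_Q=\varphi(z_Q)$. For each head choose $y_H\in(k-10)\mathbb B$ with $H\subset y_H+15\mathbb B$. Starting at $z_Q$, lift the segment from $c_Q$ to $c_Q+\ell(Q)y_H$.

If the lift is blocked in a cap over $b\in\partial B$, *jump* to the point over $b$ in a head whose quarter box contains $b$, and continue. The rest of the segment lies outside the convex set $B$, so no second jump is needed. The lift ends in some cube $Q'$, and we extend it straight to $z_{Q'}$.

By (5.2) and the choice of $M$, the distance to $\partial O$ varies by a factor less than two along this possibly broken path. By (5.3), every cube that it meets has side between $\ell(Q)/4$ and $4\ell(Q)$. Jumps occur in a compact part of $O$, so there are finitely many.

*Step 3: bridging the jumps.* Each jump can be made in at most two stages through $X_0$. It therefore suffices to treat finitely many pairs $(j,b)$. For each, we alter $\varphi$ so that the points over $b$ in $X_0$ and $X_j$ are joined by a path whose image lies within $\delta/(8M)$ of $b$.

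Very near $b$, choose a segment from a point $b'\in\partial B$ to a point $b''\in\operatorname{int}B$. Make these segments disjoint from each other and from the slits. Join $b''$ by a polygonal arc to a point on a side of $D_j$. Keep the arc in
$$\{y:\ k+1-\delta<\|y\|<k+1\},$$
and also in $\operatorname{int}H'$ if $X_j$ is the head $H$. The other slits do not separate this region.

By general position, the arcs can be chosen disjoint from each other, from the other slits and segments, and from the images of those portions of the paths of Step 2 that lie in $X_0\cup X_j$. Those portions are locally finite over the region in question.

Let $\theta$ be a PL homeomorphism, supported in a thin ball around the arc, that moves its endpoint on $D_j$ to $b''$. Over this ball, replace $\varphi$ by $\theta\circ\varphi$ on the positive sheets of $X_0$ and $X_j$. This is well defined because no other slit meets the ball. The two sheets now have a single point over $b''$. Lifting $[b',b'']$ from their two points over $b'$, and joining $b'$ to $b$ along $\partial B$, gives the required bridge.

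These changes have compact support in $O$. They preserve orientation and the total image, and they leave the earlier paths untouched.

*Step 4: assembly.* If $\varphi$ reverses orientation on $Q$, take $\sigma_Q=Q$. Otherwise choose a tiny tetrahedron centered at $z_Q$, away from the changes of Step 3, and subdivide it at $z_Q$. Move the image of $z_Q$ just beyond the center of one face of the image tetrahedron, keeping it in $\varphi(Q)$. Exactly one of the four new tetrahedra becomes negative; call it $\sigma_Q$. No image points are lost. Let $\psi$ be the resulting mapping, with the $\sigma_Q$ as its cells.

Place one site at each cube in a cap and $\mu$ sites at each cube in a head. A site $s$ at $Q$ has home cell $\sigma_Q$ and
$$\Phi_s(y)=c_s+\ell_sy,\qquad c_s=c_Q,\quad\ell_s=\ell(Q).$$
Assign $\sigma_Q$ to a site at $Q$. Assign $(s,H)$ to a site $t$ at the cube $Q'$ of Step 2.

The bridged path and all cells meeting it are mapped into $c_s+(k-1)\ell_s\mathbb B$, so $\sigma_t$ is accessible from $s$. Also
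$$\Phi_s(H)\subset c_t+61\ell_t\mathbb B\subset P_t,$$
and $P_s\cap P_t$ is convex. Thus (A1) and (A2) hold.

To verify (A3), count the items sent to $Q'$. If $Q'$ is in a cap, the paths ending there have no jump. They lie in a neighborhood meeting at most one slit, and hence start in at most two parts. There are then at most $1+2\mu NA$ items. If $Q'$ is in a head, there are at most $1+NA(2(q+1)+\mu A)$ items, which we distribute evenly among its $\mu$ sites. In both cases (5.1) gives (A3).

The data have finite type, since only finitely many bridges were added. Proposition 4.2 supplies $g$ and the embeddings $e_s$.

*Step 5: restoring the scale.* Each block $e_s(V)$ meets the interior of the cube of its site. Apply the disc theorem in disjoint neighborhoods of the blocks to shrink each block into that cube. Then apply it inside each room to move these blocks onto the preimages under $h$ of the translates found in Step 1. This gives a PL homeomorphism $\Theta$ of $O$, of finite type, such that
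$$h\Theta e_s=b_s+\ell_sh,$$
where the cubes $I_s=b_s+\ell_sI$ are disjoint.

Identify $V$ with $I$ through $h$. Put $\varphi_1=g\circ\Theta^{-1}$ on $O$, and $\varphi_1=\varphi$ elsewhere. Then
$$\varphi_1(b_s+\ell_sx)=c_s+\ell_s\varphi(x)\qquad(x\in I). \tag{5.4}$$
Source and target are scaled by the same factor here, which will keep the constants from growing under iteration.

No operation has lost image points, and $\Phi_s(\hat B)\subset\operatorname{int}W$ by (4.1). Hence $\varphi_1(I)=W$. By finite type there is $C$ such that every $z\in O$ satisfies
$$\|\varphi_1(z)-\varphi(z)\|\le C\,d(z,\partial O),\qquad
\varphi(z)\in\varphi_1\big(I\cap\mathbb B_{Cd(z,\partial O)}(z)\big). \tag{5.5}$$
Indeed, near $\partial O$ each operation acts within a bounded number of cubes. On a compact part of $O$ it suffices to enlarge $C$.

Thus $\varphi_1$ is continuous across $\partial O$. It has finitely many linear parts on $O$, so it is Lipschitz continuous. Let $L$ be a Lipschitz constant for both $\varphi$ and $\varphi_1$.

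*Step 6: iteration.* Let $\varphi_{p+1}$ equal $\varphi_1$ outside the cubes $I_s$, and put
$$\varphi_{p+1}(b_s+\ell_sx)=c_s+\ell_s\varphi_p(x).$$
The boundary values agree by (5.4). Since the cubes are convex, induction shows that each $\varphi_p$ is $L$-Lipschitz and has image $W$. As $\ell_s\le1/2$, these mappings converge uniformly to an $L$-Lipschitz mapping $u$.

We have $u=\varphi$ outside $O$, $u(I)=W$, and $u(I_s)=\varphi_1(I_s)$. Moreover, $\ell_s$ is comparable to the distance from $I_s$ to $\partial O$. Hence (5.5) holds for $u$ with a larger constant.

The compact set $\partial O$ avoids $\partial V$ and the folds of $\varphi$, so all sufficiently short segments lift under $\varphi$ from its points. Together with (5.5), this gives $r_0,C_1>0$ such that
$$\mathbb B_r(u(z))\subset u(\mathbb B_{C_1r}(z))\qquad(z\in\partial O,\ r\le r_0). \tag{5.6}$$
There are also $c,C_2>0$ such that
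$$\mathbb B_{c\ell_s}(u(x))\subset u(I\cap\mathbb B_{C_2\ell_s}(x))\qquad(x\in I_s). \tag{5.7}$$
For small $\ell_s$, apply (5.6) at a nearest point of $\partial O$. For the finitely many remaining sites, use the facts that $u(I_s)$ is compact in $\operatorname{int}W$ and that $u(I)=W$.

Now take $x\in\operatorname{int}I$. If $x$ lies in the interiors of nested cubes of every generation, the rescaled inclusions (5.7) show that $u$ covers at $x$ with constant $C_2/c$. Otherwise, rescale the last such cube to $I$, so that $x$ lies in no $\operatorname{int}I_s$. If $x\in\partial O$, use (5.6). If not, then $u=\varphi_1$ near $x$, and $x$ is a positive or negative point of $\varphi_1$. Since only finitely many linear parts occur, the covering constant is again uniform. □

## 6 Removable Solutions

Identify $\mathbb R$ with the first axis of $\mathbb R^3$. A set $Z\subset\mathbb R$ is *porous* if, for some $c>0$, every interval of length $t$ contains a point at distance at least $ct$ from $Z$. One example is $\{0,1,\frac12,\frac14,\dots\}$. Write $d(x)=d(x,Z)$.

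**Theorem 6.1** (metric regularity without topological obstruction). *Let $Z\subset\mathbb R$ be nonempty, compact and porous, and put $O=\mathbb R^3\setminus Z$. There is a Lipschitz continuous, globally metrically regular $f:\mathbb R^3\to\mathbb R^3$ with $f^{-1}(z)=\{z\}$ for all $z\in Z$. Moreover, there are a constant $C$ and a homotopy $f_t:O\to O$ such that*
$$f_0=f|_O,\qquad f_1(O)\subset\{y_3>0\},\qquad\|f_t(x)-x\|\le C\,d(x).$$

**Proof.** *The initial mapping.* Tile $O$ by the maximal dyadic cubes $Q$ with $\ell(Q)\le d$ on $Q$. Then $\ell(Q)\le d<4\ell(Q)$ on $Q$. Put $\psi_0(x)=(x_1,0,d(x))$.

Choose a subdivision of finite type in which each tetrahedron has diameter at most $d/100$ at all its points. Choose a nondegenerate PL mapping $\psi$ of finite type with
$$\|\psi(x)-\psi_0(x)\|\le d(x)/100 .$$
This is done by subdividing finely and taking vertex images in general position on grids whose mesh is a small fixed multiple of the local cube size. The vertex move in Step 4 above ensures that each cube has a negative tetrahedron $\sigma_Q$ in its interior.

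The cells are the negative tetrahedra. To verify accessibility along a path, it is enough to check at its points that
$$\mathbb B_{d(x)/20}(\psi_0(x))\subset P_s. \tag{6.1}$$

*The patches.* Let $R$ be a large power of two, depending on the porosity constant. For a cube $Q$, write $\ell=\ell(Q)$ and $\varepsilon=\ell/R$, and let $a$ be the first coordinate of its center. By porosity, there are multiples $\alpha,\beta$ of $\ell$, at distance at least $2\ell$ from $Z$, with
$$R\ell\le a-\alpha\le2R\ell,\qquad R\ell\le\beta-a\le2R\ell .$$
Let $J_Q$ be the union of the closed dyadic intervals of length $\varepsilon$ at distance at most $\varepsilon$ from $Z$. Place two sites at $Q$, with home cell $\sigma_Q$ and patches
$$P_Q^\pm=\big((\alpha,\beta)\times(-3R\ell,3R\ell)^2\big)\setminus\{y:\ y_1\in J_Q,\ \pm y_2\ge-\varepsilon,\ |y_3|\le\varepsilon\}.$$

The closure of each patch is a box with disjoint notches, hence a PL ball, and $d\ge\varepsilon$ on it. These patches have finite type. Choose orientation-preserving PL homeomorphisms $\Psi_s$ of $\mathbb R^3$, of finite type, with $\Psi_s(\operatorname{int}\mathbb B)=P_s$. Put $\Phi_s(y)=\Psi_s(y/k)$. Assign the cells in $Q$ to its first site. For large $R$, (6.1) gives (A1).

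*The heads.* Let $s$ be a site at $Q$, and let $y\in\partial P_s$. Choose a cube $Q'$, of side $\ell'$, as follows.

- If $d(y)>64\varepsilon$, let $Q'$ contain $(a,0,16\ell)$. Then $8\ell\le\ell'\le16\ell$.
- If $d(y)\le64\varepsilon$, let $Q'$ contain $(y_1,0,\ell/4)$. Then $\ell/16<\ell'\le\ell/4$.

Let $t$ be a site at $Q'$ whose sign satisfies $\pm y_2\le0$. The box defining $P_t$ contains $\mathbb B_{\varepsilon/4}(y)$. If this ball met a notch, we would have
$$d(y)\le\max\{2\ell'/R,\varepsilon/4\}+\varepsilon/4,$$
which is false in both cases. Hence $\mathbb B_{\varepsilon/4}(y)\subset P_t$.

The set $P_s\cap P_t$ is connected. From any of its points we can move away from the plane $y_3=0$ into one of the two convex portions where $|y_3|>16\varepsilon$. The common range of the first coordinate has length at least $\ell$. By porosity it contains a point outside $J_Q\cup J_{Q'}$, and the two portions are joined over that point.

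The cell $\sigma_t$ is accessible from $s$. Go from $\sigma_Q$ to the center of $Q$. Then move within the plane $x_1=a$ to $(a,0,16\ell)$, keeping $\ell\le d\le16\ell$. In the second case, descend to $(a,0,\ell/4)$ and continue along the points $(\xi,0,\ell/4)$ to $\xi=y_1$. On this last segment, $d\le|\xi-y_1|+\ell/4$, while the distance from $\xi$ to $\{\alpha,\beta\}$ is at least $\min\{R\ell,|\xi-y_1|+\ell\}$. Finish inside $Q'$. For large $R$, (6.1) holds throughout. The path meets a bounded number of cubes.

Each head meets $\partial B_0$ and has diameter $8$. We can therefore fix $k$ so large that every $\Phi_s(H)$ lies in one of the balls $\mathbb B_{\varepsilon/4}(y)$ above, and that every $\Phi_s(\hat B)$ avoids $Z$. This gives (A2). The number of items received by a site is bounded, so we can choose $q$ large enough for both (A3) and Theorem 5.1.

*The final mapping.* Apply Proposition 4.2. Define $f=\Phi_s\circ u\circ e_s^{-1}$ on each block, with $u$ from Theorem 5.1. Put $f=g$ elsewhere in $O$, and $f(z)=z$ on $Z$.

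On $O$, the mapping $f$ arises from $\psi$ by three rounds of replacements over the balls $\Phi_s(\hat B)$, which avoid $Z$. Undo each replacement by the straight homotopy in the coordinates $\Phi_s$. This gives $f_t$ with $f_1=\psi$. Finite type gives $\|f_t(x)-x\|\le Cd(x)$, and it also gives a uniform local Lipschitz constant for $f$ on $O$. Hence $f$ is Lipschitz continuous on $\mathbb R^3$, and $f^{-1}(z)=\{z\}$ for $z\in Z$.

At points of $O$, the mapping covers with a uniform constant, by Theorem 5.1 inside the blocks and by positivity elsewhere. It remains to consider $z\in Z$. Any $y\in O$ lies in a cube $Q$ and in one of the patches $P_Q^\pm$. By (4.1), the corresponding block contains a preimage of $y$. This preimage is within a bounded multiple of $\ell(Q)\le\|y-z\|$ of $y$. A point $y\in Z$ is its own preimage. So $f$ covers at $z$ with a uniform constant, and Lemma 2.3 applies. □

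**Proof of Theorem 2.2(c).** First let $n=m=3$. Apply Theorem 6.1 to a compact porous set $Z$ having $0$ as an accumulation point. Since $f^{-1}(0)=\{0\}$, inequality (2.1) gives strong subregularity at $0$.

For $x\ne0$, put $\eta(x)=e^{-1/\|x\|}$ and
$$t(x)=\max\{0,\min\{1,\,2-d(x)/\eta(x)\}\}.$$
Extend each $f_t$ by the identity on $Z$, and define
$$\tilde f(x)=f_{t(x)}(x)+\max\{0,\eta(x)-d(x)\}\,(0,0,1).$$
This mapping is continuous on $\mathbb R^3\setminus\{0\}$ and omits $Z$. Indeed, where $d\ge\eta$ its values lie in $O$, and where $d<\eta$ their third coordinate is positive. It equals $f$ where $d\ge2\eta$, so $\|\tilde f-f\|\le(4C+1)\eta$.

By a partition of unity, choose a smooth $G$ on $\mathbb R^3\setminus\{0\}$ with
$$\|f(x)+G(x)-\tilde f(x)\|<\min\{\eta(x),\,d(\tilde f(x))\},$$
and put $G(0)=0$. Then $\|G\|\le(4C+2)\eta$. Thus $G$ is differentiable everywhere and vanishes to infinite order at $0$. The mapping $f+G$ omits $Z\setminus\{0\}$.

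For general $n\ge m\ge3$, write the variables as $(x,x',x'')\in\mathbb R^3\times\mathbb R^{m-3}\times\mathbb R^{n-m}$, and use the mappings $(f(x),x')$ and $(G(x),0)$. □

## 7 Final Remarks

For Lipschitz continuous systems in finitely many unknowns, metric regularity protects local solvability against all continuous perturbations of order $o(\|x\|)$ exactly when there are at most two equations. With three or more, the perturbed system can omit $(Z\setminus\{0\})\times\mathbb R^{m-3}$. Taking self-similar Cantor sets for $Z$ gives omitted sets of Hausdorff dimension arbitrarily close to $m-2$. On the other hand, Theorem 2.2(a), applied to a projection of $f$, shows that the perturbed range meets every sufficiently small translate of a given subspace of dimension $m-2$.

Taking $Z=\{0\}$ in Theorem 6.1 gives a metrically regular mapping with an isolated zero of local degree zero. By [19], such a mapping cannot be discrete. Products with the identity then show that the discreteness question of [2] has a negative answer for every $n\ge3$.

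The construction makes free use of changes of variables in the source, and these do not preserve gradient structure. We have therefore not settled the corresponding question for subgradient mappings, or for variational inequalities with smooth data over arbitrary closed convex sets. For polyhedral sets the phenomenon is excluded, because metric regularity implies strong regularity [8, Theorem 6.3]. For definable subgradient mappings, see [16]. We have also made no attempt to estimate the product $L\kappa$ in the examples, and the least value at which solvability can be lost remains to be found. The discrete case, in which it cannot be lost, is that of mappings of bounded length distortion [15].

## References

[1] J. W. Alexander, Note on Riemann spaces, *Bull. Amer. Math. Soc.* **26** (1920), 370–372.

[2] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman, Affine approximation of Lipschitz functions and nonlinear quotients, *Geom. Funct. Anal.* **9** (1999), 1092–1127.

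[3] R. Cibulka, M. Fabian, A. Y. Kruger, On semiregularity of mappings, *J. Math. Anal. Appl.* **473** (2019), 811–836.

[4] M. Csörnyei, Can one squash a space into the plane without squashing?, *Geom. Funct. Anal.* **11** (2001), 933–952.

[5] G. C. David, B. Kleiner, Rectifiability of planes and Alberti representations, arXiv:1611.05284.

[6] A. L. Dontchev, H. Gfrerer, A. Y. Kruger, J. V. Outrata, The radius of metric subregularity, *Set-Valued Var. Anal.* **28** (2020), 451–473.

[7] A. L. Dontchev, A. S. Lewis, R. T. Rockafellar, The radius of metric regularity, *Trans. Amer. Math. Soc.* **355** (2003), 493–517.

[8] A. L. Dontchev, R. T. Rockafellar, Regularity properties and conditioning in variational analysis and optimization, manuscript, version of April 8, 2003.

[9] P. Franek, M. Krčál, Robust satisfiability of systems of equations, arXiv:1402.0858.

[10] P. Fusek, Isolated zeros of Lipschitzian metrically regular $\mathbb R^n$-functions, *Optimization* **49** (2001), 425–446.

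[11] H. Gfrerer, A. Y. Kruger, The radius of metric regularity revisited, arXiv:2210.13790.

[12] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, *SIAM J. Control* **12** (1974), 229–236.

[13] J. Heinonen, S. Rickman, Quasiregular maps $S^3\to S^3$ with wild branch sets, *Topology* **37** (1998), 1–24.

[14] R. Hutchins, O. Maleva, On the structural decomposition of planar Lipschitz quotient mappings, arXiv:2305.12874.

[15] R. Luisto, A characterization of BLD-mappings between metric spaces, arXiv:1509.01832.

[16] W. Ouyang, A. Milzarek, From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials, arXiv:2611.17164.

[17] T. Roubal, Anisotropic higher-order semiregularity of degenerate generalized equations, arXiv:2607.29114.

[18] C. P. Rourke, B. J. Sanderson, *Introduction to Piecewise-Linear Topology*, Springer-Verlag, Berlin, 1972.

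[19] J. Väisälä, Discrete open mappings on manifolds, *Ann. Acad. Sci. Fenn. Ser. A I* **392** (1966).

[20] J. J. Walsh, Light open and open mappings on manifolds. II, *Trans. Amer. Math. Soc.* **217** (1976), 271–284.

[21] D. C. Wilson, Open mappings on manifolds and a counterexample to the Whyburn conjecture, *Duke Math. J.* **40** (1973), 705–716.
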